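# Compact linearization of binary polynomial problems by local convex hulls

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the compact linearization of binary quadratic problems with assignment constraints to higher degrees and tighter relaxations. For every fixed $t\ge2$, the convex hull defined by $t$ possibly overlapping assignment constraints on $n$ binary variables, together with any $m$ monomials, has a linear formulation of size $O(n+m^{t/2})$. Enumerating the solutions can take order $n^t$ variables. The exponent $t/2$ is optimal for every $t$. Imposing such hulls linearizes exactly any problem of degree at most $t$ whose variables are covered by assignment constraints. For quadratic problems with disjoint assignment constraints, the result is at least as tight as the compact linearization, and can be strictly tighter when $t\ge3$. In the same setting, $t=2$ gives the relaxation of the compact linearization with size $O(m)$ and at most $1+\varepsilon$ times as many equations, for any fixed $\varepsilon>0$. If the constraints overlap, that relaxation can require nearly quadratic size.

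**Keywords:** binary polynomial problem – linearization – assignment constraints – extended formulation.

## 1 Introduction

Problems with products of 0-1 variables are **NP**-hard, and are commonly solved as mixed-integer linear programs. The usual linearization (Fortet, 1960; Glover and Woolsey, 1974) treats each product separately. For quadratic problems with assignment constraints, Liberti (2007) proposed instead to multiply these constraints by variables, as Frieze and Yadegar (1983) had done for the Quadratic Assignment Problem (QAP). This *compact linearization* often has far fewer constraints and a tighter relaxation. Mallach (2018) showed that the original hypotheses do not guarantee exactness and gave correct ones. He later extended the method to equations and inequalities with positive coefficients (Mallach, 2021).

The gain in strength has a cost in size. On disjoint assignment constraints, the compact linearization convexifies two constraints at a time. It uses one variable for each pair of choices, whether or not their product occurs in the problem. Higher levels of the Reformulation-Linearization Technique (RLT) convexify $t$ disjoint constraints with one variable for each $t$-tuple of choices (Sherali et al., 1998). With $m$ products this can mean order $m^t$ variables, even if every variable occurs in a product.

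We show that size $O(m^{t/2})$ is enough for any fixed $t\ge2$ and any monomials. Overlapping constraints are allowed, at an additional cost linear in the number of variables. This gives a family of exact linearizations (Theorem 1) whose first member, on quadratic problems with disjoint constraints, has the relaxation of the compact linearization. The exponent $t/2$ cannot be lowered (Theorem 2).

We know of no earlier general bound of this order. Bärmann et al. (2020) describe the hull of bipartite quadratic problems with multiple-choice constraints on one side, in several cases. Gajarský et al. (2015) study the polytope of independent sets of bounded size. They give linear-size formulations on graph classes of bounded expansion, and lower bounds whose exponent grows with the size of the sets.

Our construction combines disjunctive programming (Balas, 1998) with two algorithmic ideas. One is the weighted median cut of Chan (2013) for Klee's measure problem, where the exponent $t/2$ goes back to Overmars and Yap (1991). The other is the representation of the complement of a sparse matrix by a small circuit (Kulikov et al., 2019).

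Section 2 recalls the two known linearizations. Section 3 presents the new one and examines its size and strength. Section 4 gives two applications.

We write $x(A)=\sum_{i\in A}x_i$, $x^S=\prod_{i\in S}x_i$ and $[q]=\{1,\dots,q\}$. A *formulation* of a polyhedron is a linear system whose solution set projects onto it. The *size* of a system is its total number of variables, constraints and nonzero coefficients. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $t$.

## 2 Usual and compact linearizations

Let $\{I_k\mid k\in K\}$ be a covering of $N=[n]$ by nonempty sets. Let $E$ be a family of $m$ subsets of $N$, called *monomials*, each with at least two elements. Problem $P$ is

$$\min_{x,w}\ c^{\mathsf T}x+b^{\mathsf T}w \tag{1}$$
$$g(x,w)\le 0 \tag{2}$$
$$\forall k\in K\qquad x(I_k)=1 \tag{3}$$
$$\forall S\in E\qquad w_S=x^S \tag{4}$$
$$x\in\{0,1\}^n,\quad w\ge0, \tag{5}$$

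where $g$ is affine. A monomial with two elements in one $I_k$ vanishes by (3), so we assume that there are none.

The usual linearization $L_1(P)$ replaces (4) by

$$\forall S\in E,\ i\in S\quad (w_S\le x_i),\qquad\quad \forall S\in E\quad (w_S\ge x(S)-|S|+1). \tag{6}$$

For quadratic problems, the compact linearization $L_2(P)$ chooses sets $J_k\subseteq N$ and replaces (4) by

$$\forall k\in K,\ j\in J_k\qquad \sum_{i\in I_k}w_{ij}=x_j, \tag{7}$$

where $w_{ij}=w_{ji}\ge0$ and $w_{ii}=x_i$. Let $F$ be the set of pairs occurring in (7). We call the sets $J_k$ *admissible* if they satisfy the conditions of Mallach (2018): $E\subseteq F$, and for each $\{i,j\}\in F$, taken in either order, some $k$ has $i\in I_k$ and $j\in J_k$. The choice $J_k=N$ is admissible and gives the tightest relaxation.

Let $Q_1$ be the continuous relaxation of $L_1(P)$. Let $Q_2$ be that of $L_2(P)$ with all $J_k=N$, projected onto $x$ and $(w_S)_{S\in E}$. We leave (2) out of both, since it is the same in all linearizations.

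## 3 Linearization by local hulls

For $\tau\subseteq K$ let $N_\tau=\bigcup_{k\in\tau}I_k$ and $E_\tau=\{S\in E\mid S\subseteq N_\tau\}$, with cardinalities $n_\tau$ and $m_\tau$. The *local hull* of $\tau$ is

$$H_\tau=\operatorname{conv}\{(x,(x^S)_{S\in E_\tau})\mid x\in\{0,1\}^{N_\tau},\ x(I_k)=1\text{ for all }k\in\tau\}.$$

Fix $t\ge2$. Let $\mathcal T$ be a family of nonempty subsets of $K$, each with at most $t$ elements, such that

$$E=\bigcup_{\tau\in\mathcal T}E_\tau. \tag{8}$$

Such a family exists whenever all monomials have degree at most $t$. Define

$$Q_{\mathcal T}=\{(x,w)\ge0\mid x\text{ satisfies (3), and }(x_{N_\tau},w_{E_\tau})\in H_\tau\text{ for all }\tau\in\mathcal T\}.$$

**Theorem 1.** *Let $t\ge2$ be fixed and let $\mathcal T$ satisfy (8). One can construct in polynomial time a system of linear equations in $x$, $w$ and further nonnegative continuous variables, with the following properties.*

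*(a) Together with (3) and $x,w\ge0$, it is a formulation of $Q_{\mathcal T}$.*

*(b) Its size is $O\big(\sum_{\tau\in\mathcal T}(n_\tau+m_\tau^{t/2})\big)$. If the $I_k$ are pairwise disjoint, its size is $O\big(\sum_{\tau\in\mathcal T}m_\tau^{t/2}\big)$.*

*(c) The problem $L_3(P)$ obtained by replacing (4) with this system is an exact reformulation of $P$, and $Q_{\mathcal T}\subseteq Q_1$.*

The proof works with cones. A *configuration* $\mathcal A$ consists of disjoint, possibly empty *blocks* $B_1,\dots,B_r$ and a family of monomials on their union. Each monomial has at least two elements, and at most one in each block. The cone $C(\mathcal A)$ is generated by the vectors

$$(1,x,(x^S)_S)\qquad\text{with } x\text{ binary and } x(B_k)\le1\text{ for all }k.$$

We denote its points by $(\lambda,x,w)$. Deleting the elements that belong to no monomial gives the *reduced* configuration $\mathcal A^\circ$.

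**Lemma 1.** *Let $V$ be the union of the monomials of $\mathcal A$. Then $(\lambda,x,w)\in C(\mathcal A)$ if and only if $(\lambda,x_V,w)\in C(\mathcal A^\circ)$, $x\ge0$, and $x(B_k)\le\lambda$ for all $k$.*

*Proof.* The conditions are clearly necessary. Conversely, write $(\lambda,x_V,w)$ as a nonnegative combination of generators, and treat the blocks in turn. The generators with no 1 in $B_k$ have total weight $\lambda-x(B_k\cap V)\ge x(B_k\setminus V)$. Subdivide their weights into disjoint portions, one of total weight $x_i$ for each $i\in B_k\setminus V$, and a remainder. Put a 1 in position $i$ in the portion for $i$. This changes no monomial and no other block. □

### 3.1 Two blocks

Kulikov et al. (2019, Theorem 1) construct a circuit with $O(z)$ wires for a square 0-1 matrix of order $p$ with $z=\Omega(p)$ zeros. We use their devices of prefixes, suffixes, a random arrangement and transposition. The next lemma also bounds the number of nodes, because nodes will become equations.

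**Lemma 2.** *Let $G$ be a bipartite graph with sides $A,B$, with $\nu$ vertices, none isolated, and $M$ edges. Let $0<\varepsilon\le1$. One can construct in polynomial time an acyclic digraph on $A\cup B$ and at most $\varepsilon\nu$ inner nodes, with $O(M/\varepsilon)$ arcs, none entering $A$ or leaving $B$, in which $a\in A$ reaches $b\in B$ if and only if $\{a,b\}$ is not an edge of $G$.*

*Proof.* Put $s=\lceil256/\varepsilon\rceil$. First consider any bipartite graph with $|A|,|B|\le p$ in which each $a\in A$ has at most $D$ neighbours, where $D\ge1$. We build a digraph with the required reachability, at most $32p/s$ inner nodes, and $O(spD)$ arcs.

If $p\le sD$, join the nonadjacent pairs directly. Otherwise put $q=\lceil p/s\rceil$ and $h=\lceil\sqrt{q/D}\,\rceil$. Then $D<q\le2p/s$ and $q\le Dh^2\le4q$. Split $B$ into $Dh^2$ possibly empty *atoms* of at most $s$ vertices. Arrange the atoms in $Dh$ rows of length $h$, and the rows in $D$ groups of $h$ consecutive rows.

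Create a node for each atom, each nonempty prefix or suffix of a row, and each nonempty interval of rows within a group. There are at most $4Dh^2\le32p/s$ such nodes. An atom points to its vertices. A prefix or suffix points to the next shorter one, if any, and to the remaining atom. An interval points to the interval without its last row, if nonempty, and to the full prefix of that row. This takes $O(p)$ arcs, and each node reaches exactly the vertices it covers.

For $a\in A$, call an atom *bad* if it contains a neighbour of $a$. There are at most $D$ bad atoms. Join $a$ to:

1. its non-neighbours in bad atoms, using at most $sD$ arcs;
2. the maximal intervals, within groups, of rows with no bad atom, using at most $2D$ arcs;
3. the prefix before and the suffix after each bad atom that is the only one in its row, using at most $2D$ arcs;
4. the good atoms in each row with two or more bad atoms.

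Then $a$ reaches exactly its non-neighbours. The arcs of type 4 number at most $h$ times the number of pairs of bad atoms sharing a row. In a uniformly random arrangement, two given atoms share a row with probability $(h-1)/(Dh^2-1)\le1/(Dh)$. The expected value of this bound, summed over $a$, is therefore at most $pD/2$. The method of conditional expectations finds, in polynomial time, an arrangement that does no worse. This settles the special case.

Now order the vertices of $G$ as $v_1,\dots,v_\nu$, with degrees $d_1\ge\dots\ge d_\nu$. For each power of two $p\le\nu$, including $p=1$, let

$$V_p=\{v_j\mid p\le j<2p\},\qquad W_p=\{v_j\mid j<2p\}.$$

Apply the special case to $(A\cap V_p,\,B\cap W_p)$. Apply it also to $(B\cap V_p,\,A\cap W_p)$ and reverse the arcs. In both cases the sides have at most $2p$ vertices and we may take $D=d_p$.

Take the union of these digraphs, keeping their inner nodes distinct. Every path from $A$ to $B$ stays in one of them. Every pair $(a,b)$ is treated at the $p$ for which $V_p$ contains the later of its two vertices. The reachability is therefore correct.

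There are at most $\sum_p128p/s\le\varepsilon\nu$ inner nodes. Since $pd_p\le2\sum_{p/2<j\le p}d_j$, we have $\sum_p pd_p\le4M$, so there are $O(sM)$ arcs. □

**Lemma 3.** *Let $\mathcal A$ be reduced, with two blocks $A,B$, $\nu$ elements and $M\ge1$ monomials. For $0<\varepsilon\le1$, the cone $C(\mathcal A)$ has a formulation of size $O(M/\varepsilon)$ consisting of at most $(1+\varepsilon)\nu+1$ equations in nonnegative variables.*

*Proof.* Apply Lemma 2 to the graph whose edges are the monomials. For each monomial $\{a,b\}$, add an arc $ab$ with flow $w_{ab}$. Add a source $a_0$, a sink $b_0$, the arc $a_0b_0$, and all arcs $a_0b$ and $ab_0$ with $a\in A$, $b\in B$. Give every arc other than the monomial arcs a new nonnegative flow variable. Require that:

- each $a\in A$ has outflow $x_a$, and $a_0$ has outflow $\lambda-x(A)$;
- each $b\in B$ has inflow $x_b$;
- flow is conserved at the inner nodes.

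Such a flow decomposes into source-sink paths of total weight $\lambda$. Associate with each path the generator whose ones are the endpoints of the path in $A\cup B$. This generator has $w_{ab}=1$ exactly when the path is the monomial arc $ab$, because no other path joins the two elements of a monomial. The decomposition thus expresses $(\lambda,x,w)$ as a combination of generators. Conversely, every generator arises from a path. □

### 3.2 Any fixed number of blocks

The weights and the cyclic renumbering in the next proof are those of Chan (2013). Lemma 1 takes the place of his simplification step, and each cut becomes a disjunction.

**Lemma 4.** *Fix $r\ge2$. If $\mathcal A$ is reduced, with $r$ blocks and $M\ge1$ monomials, then $C(\mathcal A)$ has a formulation of size $O(M^{r/2})$ by equations in nonnegative variables. It can be constructed in polynomial time.*

*Proof.* We use induction on $r$, starting from Lemma 3. Let $r\ge3$.

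*One cut.* Given a partition $B_1=U\cup\{a\}\cup U'$, define three configurations.

- $\mathcal A_U$ has $U$ in place of $B_1$, and keeps the monomials that avoid $B_1\setminus U$.
- $\mathcal A_{U'}$ is defined in the same way from $U'$.
- $\mathcal A_a$ has the blocks $B_2,\dots,B_r$. Its monomials are those avoiding $B_1$, and the sets $S\setminus\{a\}$ with $a\in S$ and $|S|\ge3$.

Map $C(\mathcal A_U)$ and $C(\mathcal A_{U'})$ into $C(\mathcal A)$ by padding with zeros. Map $C(\mathcal A_a)$ into $C(\mathcal A)$ by setting $x_a=\lambda$ and $w_S=w_{S\setminus\{a\}}$ for $S\ni a$, where $w_{\{j\}}$ means $x_j$. In this map the variables and monomials involving $B_1\setminus\{a\}$ are set to zero, and the other coordinates are kept.

These linear maps send generators to generators. Every generator of $C(\mathcal A)$ is obtained, since it has $x(B_1\setminus U)=0$, or $x(B_1\setminus U')=0$, or $x_a=1$. Hence $C(\mathcal A)$ is the Minkowski sum of the three images.

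As $\mathcal A$ is reduced, its cone has at most $1+(r+1)M$ coordinates. Writing each coordinate as a sum of at most three new variables takes size $O(M)$. Passing to the three reduced configurations by Lemma 1, with slack variables, takes a further $O(M)$.

*Choice of the cuts.* We treat $\mathcal A_a^\circ$ by the induction hypothesis, and continue cutting $\mathcal A_U^\circ$ and $\mathcal A_{U'}^\circ$. At the start, mark for each monomial two blocks that it meets, and keep these marks throughout. If the marked blocks currently have positions $p$ and $p'$, give the monomial weight $2^{(p+p')/r}\in[1,4]$.

Order $B_1$, and let $U$ and $U'$ be the elements before and after $a$. Choose $a$ as a weighted median: among the monomials marked at $B_1$, those meeting $U$ have at most half of the weight, and so do those meeting $U'$. In both children, move the first block to the last position and shift the others down by one. If $B_1$ is empty, perform only this renumbering, which gives a single child.

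Renumbering multiplies the weight of a monomial not marked at $B_1$ by $2^{-2/r}$. It multiplies the weight of a monomial marked at $B_1$ by $2^{(r-2)/r}=2\cdot2^{-2/r}$, but each child keeps at most half of the weight of these monomials. The total weight of a child is therefore at most $2^{-2/r}$ times that of its parent.

*Size.* At depth $\ell$ there are at most $2^\ell$ configurations, each with at most $M_\ell=4M\,2^{-2\ell/r}$ monomials. A reduced configuration without monomials has the cone $\{\lambda\ge0\}$ and ends the recursion. Any other costs $O(M_\ell)$ for its cut and $O(M_\ell^{(r-1)/2})$ for $\mathcal A_a^\circ$. Since $r\ge3$ and $2^\ell=(4M/M_\ell)^{r/2}$, the total is of order

$$\sum_{\ell:\,M_\ell\ge1}2^\ell M_\ell^{(r-1)/2}=(4M)^{r/2}\sum_{\ell:\,M_\ell\ge1}M_\ell^{-1/2}=O(M^{r/2}).$$

The last sum is geometric, with ratio $2^{1/r}$ and terms at most 1. Each step takes polynomial time. □

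*Proof of Theorem 1.* Suppose first that the $I_k$ are disjoint. For $\tau\in\mathcal T$, let $\mathcal A_\tau$ have the blocks $I_k$, $k\in\tau$, and the monomials $E_\tau$. Add empty blocks to make $t$ in all. If $m_\tau\ge1$, impose the system of Lemma 4 for $C(\mathcal A_\tau^\circ)$ with $\lambda=1$. Otherwise impose nothing.

By Lemma 1, in the presence of (3) and $x\ge0$ this says that $(1,x_{N_\tau},w_{E_\tau})\in C(\mathcal A_\tau)$. By (3), only generators with $x(I_k)=1$ for all $k\in\tau$ can have positive weight. The condition is thus equivalent to membership in $H_\tau$, which proves (a) and (b) in this case.

For an arbitrary covering, define the *type* of $i\in N_\tau$ as $\{k\in\tau\mid i\in I_k\}$, and let $N^\sigma$ be the set of elements of type $\sigma$. A binary vector satisfies the constraints in $\tau$ exactly when the types of its ones are distinct and form a partition of $\tau$.

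For each partition $\Pi$ of $\tau$, let $\mathcal A_\Pi$ have the blocks $N^\sigma$, $\sigma\in\Pi$, and the monomials of $E_\tau$ contained in their union. Take the face of $C(\mathcal A_\Pi)$ on which $x(N^\sigma)=\lambda$ for all $\sigma\in\Pi$, and pad it with zeros. Then $H_\tau$ is the section $\lambda=1$ of the sum of these cones. Their number is bounded in terms of $t$. By Lemmas 1 and 4, each has a formulation of size $O(n_\tau+m_\tau^{t/2})$. This proves (a) and (b).

For (c), each $S\in E$ belongs to some $E_\tau$ by (8), and its inequalities (6) are valid for $H_\tau$. Hence $Q_{\mathcal T}\subseteq Q_1$, so every point of $Q_{\mathcal T}$ with binary $x$ satisfies (4). Conversely, every solution of (3)–(5) lies in $Q_{\mathcal T}$. □

### 3.3 Compactness

For $t$ disjoint constraints with $q$ variables each, enumeration uses $q^t$ variables. Theorem 1 is asymptotically smaller whenever $m_\tau=o(q^2)$, and it gives $O(q^{t/2})$ when $m_\tau=O(q)$. If the constraints are disjoint and $\mathcal T$ consists of all $t$-subsets of $K$, each monomial lies in at most $|K|^{t-2}$ sets $E_\tau$. The whole system then has size $O(|K|^{t-2}m^{t/2})$.

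To prove that the exponent is optimal, we use the rectangle argument of Yannakakis (1991) with the quadratic slack function of Fiorini et al. (2015). A *sunflower* is a family of sets whose pairwise intersections all equal one set, the core. Erdős and Rado (1960) proved that any family of more than $d!\,s^d$ distinct $d$-element sets contains a sunflower with $s+1$ members.

For $a\in[q]^d$ and $T=(T_1,\dots,T_d)$ with $T_k\subseteq[q]$, put $\mu(a,T)=|\{k\mid a_k\notin T_k\}|$.

**Lemma 5.** *Fix $d\ge2$. Let $Q$ be a polyhedron containing points $p(a)$, $a\in[q]^d$. Suppose that for every $T$ there is an affine function $f_T$, nonnegative on $Q$, with $f_T(p(a))=(\mu(a,T)-1)^2$ for all $a$. Then every formulation of $Q$ has at least $q^d/\gamma_d-1$ inequalities, bounds included, where $\gamma_d$ depends only on $d$.*

*Proof.* Let $s_1,\dots,s_R$ be the slacks of the inequalities, and put $s_0=1$. Lift each $p(a)$ to a solution $\xi(a)$, and let $X_j=\{a\mid s_j(\xi(a))>0\}$. By Farkas' lemma, $f_T=\sum_{j=0}^Ry_j(T)s_j$ on the solution set, with $y_j(T)\ge0$.

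Call $T$ *safe* for $X\subseteq[q]^d$ if $\mu(a,T)\ne1$ for all $a\in X$. If $y_j(T)>0$, then $T$ is safe for $X_j$. If $\mu(a,T)=0$, then some $j$ has $a\in X_j$ and $y_j(T)>0$. Choose $T$ by including each element in each $T_k$ independently with probability $1/2$. Then

$$2^{-d}q^d\le\sum_{j=0}^R\ \sum_{a\in X_j}\Pr[\mu(a,T)=0\text{ and }T\text{ is safe for }X_j]. \tag{9}$$

Fix $X=X_j$. Identify $a$ with the set $\{(k,a_k)\mid k\in[d]\}$, and $T$ with the corresponding subset of $[d]\times[q]$. Remove the members of $X$ one at a time. When $i$ members remain, a largest sunflower among them has $s\ge(i/d!)^{1/d}$ members, and we remove one of these, say $a$.

Condition on $\mu(a,T)=0$, an event of probability $2^{-d}$. The core then lies in $T$. Outside the core, the other $s-1$ members are nonempty, pairwise disjoint, and disjoint from $a$. Independently, each has exactly one element outside $T$ with probability at least $2^{-d}$. So $T$ is safe with conditional probability at most $(1-2^{-d})^{s-1}$.

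Each inner sum in (9) is therefore at most $2^{-d}\gamma_d$, where

$$\gamma_d=\sum_{i\ge1}(1-2^{-d})^{(i/d!)^{1/d}-1}<\infty.$$

It follows that $q^d\le(R+1)\gamma_d$. □

**Theorem 2.** *Fix $t\ge2$. Take $t$ disjoint assignment constraints with $q$ variables each, and all $m=\binom t2q^2$ quadratic monomials between different constraints. As $q\to\infty$, every formulation of $H_K$ has $\Omega(m^{t/2})$ inequalities, bounds included.*

*Proof.* Identify each $I_k$ with $[q]$. For $a\in[q]^t$, let $p(a)$ be the vertex of $H_K$ that chooses $a_k$ in $I_k$. We have

$$(\mu-1)^2=1-\mu+2\binom\mu2. \tag{10}$$

At $p(a)$, the number $\mu(a,T)$ is the sum of the $x_i$ outside $T$, and $\binom{\mu(a,T)}2$ is the sum of the $w_{ij}$ with both indices outside $T$. Thus (10) defines an affine function $f_T$, which is nonnegative at every vertex. Apply Lemma 5 with $d=t$. □

### 3.4 Relaxation strength

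If $\mathcal T=\{K\}$, then $Q_{\mathcal T}$ is the convex hull of (3)–(5). Smaller sets $\tau$ compare with the compact linearization as follows.

**Corollary 1.** *Suppose that $P$ is quadratic and the $I_k$ are pairwise disjoint.*

*(a) $Q_{\mathcal T}\subseteq Q_2$ for every $\mathcal T$ satisfying (8).*

*(b) Let $\mathcal T$ consist of the pairs $\tau$ with $m_\tau\ge1$, and let $0<\varepsilon\le1$. Then $Q_{\mathcal T}=Q_2$. The system of Theorem 1 can be chosen to have size $O(m/\varepsilon)$ and at most $(1+\varepsilon)\sum_k|J_k|$ equations, for every admissible choice of the $J_k$.*

*Proof.* With all $J_k=N$, system (7) splits into independent parts. Within one $I_k$ it is solved by $w_{ij}=0$ for $i\ne j$. For $k\ne l$ it says that $(w_{ij})_{i\in I_k,\,j\in I_l}$ is a probability distribution with marginals $x_{I_k}$ and $x_{I_l}$. Such a distribution, with prescribed values on $E_{\{k,l\}}$, exists exactly when the corresponding point lies in $H_{\{k,l\}}$. If no value is prescribed, the product distribution will do. This proves $Q_{\mathcal T}=Q_2$ in (b).

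For (a), condition (8) puts every pair $\{k,l\}$ with $m_{\{k,l\}}\ge1$ inside some $\tau\in\mathcal T$, and $H_\tau$ projects into $H_{\{k,l\}}$.

For the counts in (b), apply Lemma 3 to each $\tau=\{k,l\}$, with $A\subseteq I_k$ and $B\subseteq I_l$. The sets $E_\tau$ partition $E$, so the size is $O(m/\varepsilon)$. If $A\ne I_k$, then $\nu+1\le n_\tau$. If $A=I_k$, the outflow of $a_0$ is zero by (3), and we delete its equation and its arcs. In either case at most $(1+\varepsilon)n_\tau$ equations remain.

Finally, let $\{i,j\}\in E$ with $i\in I_k$ and $j\in I_l$. Admissibility gives $j\in J_k$, so $\{i',j\}\in F$ for all $i'\in I_k$. A second application gives $I_k\subseteq J_l$, and symmetrically $I_l\subseteq J_k$. Hence $\sum_{\tau\in\mathcal T}n_\tau\le\sum_k|J_k|$. □

The inclusion in (a) can be strict for $t=3$. Take three constraints $x_{k1}+x_{k2}=1$ and the monomials $x_{kh}x_{lh}$ with $k<l$. The point $x\equiv\frac12$, $w\equiv0$ lies in $Q_2$, whereas $\sum_Sw_S\ge1$ is valid for $H_K$.

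With overlapping constraints, $Q_2$ need not have a formulation of linear size. The proof uses a layered graph of overlapping windows, as in the reduction from cliques to cycles of Lincoln et al. (2018).

**Theorem 3.** *For every fixed $\delta>0$ there are quadratic instances with $n\to\infty$ and $m\le n$, in which each variable occurs in at most two assignment constraints, such that every formulation of $Q_2$ has $\Omega(n^{2-\delta})$ inequalities, bounds included.*

*Proof.* Fix $h\ge1$ with $1/(h+1)\le\delta$, and put $d=2h+1$. Take layers $0,\dots,d$, each a copy of $[q]^h$. For $s\in[d]$ and $u\in[q]^{h+1}$, draw an arc from $(u_1,\dots,u_h)$ in layer $s-1$ to $(u_2,\dots,u_{h+1})$ in layer $s$.

The binary variables are $x_e$ for the arcs, $z_v$ for the nodes in layers $1,\dots,d-1$, and $y_c$ for $c\in[q]^h$. The assignment constraints are

$$\sum_cy_c=1,\qquad \sum_{e\text{ leaving layer }0}x_e=1,\qquad z_v+\sum_{e\text{ entering }v}x_e=1,\qquad z_v+\sum_{e\text{ leaving }v}x_e=1.$$

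Each variable occurs in at most two of them. The monomials are the products $y_cx_e$ for which $e$ leaves node $c$ of layer $0$ or enters node $c$ of layer $d$. Thus $m=2q^{h+1}\le n=\Theta(q^{h+1})$.

Let $Q$ be the section of $Q_2$ on which $\sum_{S\in E}w_S=2$. Lift a point of $Q$ to a solution of (7), and let $\phi^c_e$ be the variable representing $y_cx_e$. The constraints multiplied by $y_c$ show that $\phi^c$ is a flow of value $y_c$ from layer $0$ to layer $d$. The first constraint multiplied by $x_e$ gives $x=\sum_c\phi^c$. The equation defining $Q$ forces all of $\phi^c$ to start at node $c$ and end at node $c$. Hence $x$ is a convex combination of incidence vectors of paths whose two end labels agree.

These paths correspond to the words $a\in[q]^d$: the $s$-th arc is $(a_s,\dots,a_{s+h})$, with indices modulo $d$. Each path gives an integer point $p(a)\in Q$. Since $d=2h+1$, any two positions of $a$ lie in a common window of $h+1$ consecutive positions. By (10), $(\mu(a,T)-1)^2$ is therefore an affine function of the incidence vector of the path. This function is nonnegative on $Q$.

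Lemma 5 gives $\Omega(q^d)=\Omega(n^{2-1/(h+1)})$ inequalities for $Q$. The same bound holds for $Q_2$, since $Q$ is obtained from it by adding an equation. □

## 4 Applications

### 4.1 Labelling with sparse costs

Suppose that each vertex of a graph receives one of $q$ labels, and that the cost table of each edge is constant except in at most $\beta$ entries. Graph partitioning into $q$ clusters has $\beta=q$. Frequency assignment with interference between nearby channels has $\beta=O(q)$.

After subtracting the constants, each edge contributes at most $\beta$ monomials. Corollary 1 gives the bound of the compact linearization with size $O(\beta)$ per edge, in place of $q^2$ variables. Theorem 1 imposes the convex hull for any $t$ vertices with size $O(\beta^{t/2})$, in place of $q^t$. The last bound also holds if there are such tables on subsets of more than two of these vertices.

### 4.2 Quadratic Assignment problem

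Consider a QAP with $q$ facilities and objective $\sum a_{ij}b_{kl}x_{ik}x_{jl}$, where $(b_{kl})$ has $\beta$ nonzero entries. Use the facility constraints as (3) and put the location constraints in (2). Add the products $x_{ik}x_{jk}$, $i\ne j$, to $E$, and fix their linearization variables to zero in (2).

Any set $\tau$ of $t$ facilities then has $m_\tau=O(\beta+q)$. The convex hull of their placements at distinct locations is thus imposed with size $O((\beta+q)^{t/2})$. For $\beta=O(q)$, four facilities cost $O(q^2)$, the order of the number of variables that the Frieze-Yadegar formulation uses for one pair. We do not claim to dominate that formulation, since it also multiplies the location constraints.

## 5 Conclusion

For fixed $t\ge2$, any $t$ assignment constraints on $n$ variables with $m$ monomials can be convexified with size $O(n+m^{t/2})$, and the exponent is optimal. The resulting exact linearizations apply to monomials of degree up to $t$. On quadratic problems with disjoint constraints, they match the compact linearization in linear size for $t=2$ and can be tighter for $t\ge3$.

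For $t\ge3$ we bound only the total size, and make no separate claim about the number of equations. The relaxation $Q_{\mathcal T}$ may then also be weaker than the corresponding RLT level for the whole problem, which makes the local distributions agree on products outside $E$. The constants have not been optimized, and we have made no computational tests.
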